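# The Length of the Variable Bandwidth Mean Shift Vector at the Data Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how far one step of the variable bandwidth mean shift can move the data, when each point measures its step in units of its own bandwidth. We show that the mean square of this normalized step has a bound independent of the data, the sample size, and the scalar bandwidths. This holds for every radial kernel with a convex, decreasing profile of finite slope at zero. It fails for higher moments, and also when the exponent in the weights $1/h_i^{d+2}$ is lowered toward $d$. We then study the best constant, taken over all data and all bandwidths. For the normal kernel it is $(1+o(1))\,d^2/(8\log d)$ as the dimension $d$ grows. For the Epanechnikov kernel it equals $2^d\Delta_d$ up to a factor $O(d\log d)$, where $\Delta_d$ is the optimal sphere packing density.

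## 1 Motivation for a Bound on the Step

Comaniciu, Ramesh and Meer [6] introduced two objects. One is a mean shift in which every data point $x_i\in\mathbb R^d$ carries its own bandwidth $h_i$,

$$M(x)=\frac1{A(x)}\sum_{j=1}^n\frac{x_j-x}{h_j^{d+2}}\,G\Big(\frac{x-x_j}{h_j}\Big),\qquad A(x)=\sum_{j=1}^n\frac1{h_j^{d+2}}\,G\Big(\frac{x-x_j}{h_j}\Big).\tag{1}$$

The other is the length of the mean shift divided by the bandwidth, which they use to select scale. Putting the two together gives the scale invariant quantity

$$\mathcal E=\frac1n\sum_{i=1}^n\frac{\|M(x_i)\|^2}{h_i^2}.\tag{2}$$

How large can $\mathcal E$ be? A point with a narrow kernel can be pulled by a wide kernel over any number of its own bandwidths, and the data may contain arbitrarily many scales. It is therefore not clear that any bound exists. To our knowledge the question has not been considered. We first review the two simpler ways of assigning bandwidths.

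### 1.1 Fixed Bandwidth

For the normal kernel, the score inequality of Jiang and Zhang [8], in its multivariate form [12], gives $\|M(x_i)\|^2\le 2h^2\log n$. On average, the dependence on $n$ can be removed by the covering argument of Devroye and Wagner [7].

Indeed, let $h=1$, $r_{ij}=\|x_i-x_j\|$ and $P_i=\sum_je^{-r_{ij}^2/2}$. If $x_i$ lies in a unit cube holding $N$ data points, then $P_i\ge Ne^{-d/2}$. Jensen's inequality, followed by summation over a grid of cubes with a vertex at $x_j$, gives

$$e^{\mathcal E/4}\le\frac1n\sum_j\sum_i\frac{e^{-r_{ij}^2/4}}{P_i}\le e^{d/2}\Big(2\sum_{k\ge0}e^{-k^2/4}\Big)^d\le e^{9d/4}.$$

Thus $\mathcal E\le9d$. The order is correct, since for standard normal data $M(x)\to-x/2$ as $n\to\infty$ [6].

### 1.2 Balloon and Sample Point Bandwidths

The *balloon* mean shift at $x$ uses one bandwidth $h(x)$ for all the kernels, and it admits no such bound. On the line, take the normal kernel, $x_i=n^i$ and $h(x_i)=x_i/\sqrt{\log n}$. Seen from $x_i$, the point itself has weight $1$, each earlier point has weight at least $n^{-1/2}$, and the later points are negligible. For $i>n/2$ the shift is $-(1+o(1))x_i$, so the mean square (2) diverges.

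The closest work we know on averages with arbitrary measures and radii is that of Aldaz [2]. He shows that the best weak type constant of the centered maximal operator is a strict kissing number, which is exponential in $d$. There the radius is chosen at the evaluation point. In the *sample point* form (1), kernels of all sizes enter the same average, while (2) divides by the bandwidth of the receiving point only.

We prove in Section 2 that $\mathcal E$ is nevertheless bounded. Sections 3 and 4 establish the last column of the following table of worst-case values.

| Kernel | Fixed bandwidth | Arbitrary sample point bandwidths |
|---|---|---|
| Normal | between $d/4$ and $9d$ | $(1+o(1))\,d^2/(8\log d)$ |
| Epanechnikov, $d\ge2$ | at most $1$ | between $\frac18\,2^d\Delta_d$ and $O(d\log d)\,2^d\Delta_d$ |

## 2 A Bound for Arbitrary Bandwidths

### 2.1 Definitions

Balls $B(z,R)$ are closed, $|\cdot|$ denotes volume, and $V(R)=|B(0,R)|$.

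We call $G$ *admissible* if it is a bounded, radial, radially nonincreasing probability density with finite second moment. Its radial function is taken to be continuous at zero and left continuous elsewhere.

In [6], $G(x)$ is proportional to $-k'(\|x\|^2)$, where $k(\|x\|^2)$ is a probability density and the profile $k$ is convex and decreasing. Such a $G$ is admissible whenever $k'(0)$ is finite, because $-\int\|x\|^2k'(\|x\|^2)\,dx=d/2$. The normal kernel gives a normal $G$, and the Epanechnikov kernel gives the uniform density on $B(0,1)$.

Let $C(G)$ be the supremum of (2) over all $n$, all points and all positive bandwidths. Points may be repeated. By continuity, examples may therefore assign arbitrary positive *masses* to the points, with the sums in (1) and the average in (2) weighted accordingly.

An admissible $G$ is a mixture of uniform densities on centered balls. That is, for some random radius $\xi>0$,

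$$G(x)=E\,\frac{\mathbf 1\{\|x\|\le\xi\}}{V(\xi)},\qquad \tau^2\equiv E\xi^2=\frac{d+2}{d}\int\|x\|^2G(x)\,dx.$$

Put $\nu_i=h_i^{-2}$ and $A_i=A(x_i)>0$, and regard $\nu$ as a measure on the indices. Define a measure $\sigma$ on balls $\beta=B(z_\beta,R_\beta)$ as the sum over $j$ of $\nu_j$ times the law of $B(x_j,h_j\xi)$. Then

$$A_i=\int_{\beta\ni x_i}\frac{d\sigma}{|\beta|},\qquad M(x_i)=\frac1{A_i}\int_{\beta\ni x_i}(z_\beta-x_i)\frac{d\sigma}{|\beta|},\qquad\int R_\beta^2\,d\sigma=n\tau^2.\tag{3}$$

For $L>0$, let $\mathcal B_i$ be the set of balls that contain $x_i$ and have radius at least $Lh_i$. For a function $\psi\ge0$ on balls, define

$$T_L\psi(i)=\frac1{A_i}\int_{\mathcal B_i}\psi(\beta)\frac{d\sigma}{|\beta|}.$$

In the proofs of the upper bounds, the points are numbered so that $h_1\ge\dots\ge h_n$.

### 2.2 Reduction to a Weak Type Inequality

The first step is the usual Marcinkiewicz interpolation argument.

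**Lemma 1** *Suppose that every integrable $\psi\ge0$ satisfies*

$$\nu\{i:T_L\psi(i)>1\}\le\kappa\int\psi\,d\sigma.\tag{4}$$

*Then $\sqrt{\mathcal E}\le L+2\tau\sqrt\kappa$.*

**Proof** Write $R$ for the function $\beta\mapsto R_\beta$. By (3), $\|M(x_i)\|\le Lh_i+T_LR(i)$. Since $T_L1\le1$, the inequality $T_LR(i)>2s$ implies $T_L(R-s)_+(i)>s$. Applying (4) to $(R-s)_+/s$, we obtain

$$\sum_i\nu_i\,T_LR(i)^2=\int_0^\infty8s\,\nu\{T_LR>2s\}\,ds\le8\kappa\int\!\!\int_0^\infty(R-s)_+\,ds\,d\sigma=4\kappa n\tau^2.$$

Minkowski's inequality completes the proof. ∎

### 2.3 The Mean Square Bound

A *Besicovitch family* is a family of balls, none of which contains the center of another. Let

$$\Lambda_d=\sup\frac{\sum_i|B_i|}{|\bigcup_iB_i|}$$

be the largest *mean* overlap of a finite Besicovitch family. (The constant in [2] is the largest *pointwise* overlap.) Halving the radii makes the balls disjoint, so $\Lambda_d\le2^d$.

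**Theorem 1** *Let $G$ be admissible, and choose $c,\gamma>0$ such that $G\ge\gamma$ on $B(0,c)$. Then*

$$\sqrt{C(G)}\le cd+2\tau\sqrt{\frac{e\Lambda_d}{\gamma V(c)}}<\infty.$$

**Proof** Put $B_i=B(x_i,ch_i)$ and $b_i=\gamma h_i^{-d-2}$. By (1),

$$A_i\ge b_i+\sum_{j<i:\ x_i\in B_j}b_j.$$

We can therefore choose, successively, measurable sets $I_i\subset(0,A_i]$ of length $b_i$ such that $I_i\cap I_j=\emptyset$ whenever $j<i$ and $x_i\in B_j$. Since the radii are nonincreasing, $\{B_i:u\in I_i\}$ is a Besicovitch family for every $u>0$.

Take $L=cd$. Let $\beta^*$ be the ball $\beta$ enlarged about its center by the factor $1+1/d$, and set

$$F(y)=\int\psi(\beta)\,\mathbf 1_{\beta^*}(y)\frac{d\sigma}{|\beta|},\qquad\text{so that}\qquad\int F\,dy\le e\int\psi\,d\sigma.$$

Let $\mathcal I=\{i:T_L\psi(i)>1\}$. Every $\beta\in\mathcal B_i$ satisfies $B_i\subset\beta^*$. Hence, if $i\in\mathcal I$ and $u\in I_i$, then $F>A_i\ge u$ throughout $B_i$. It follows that

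$$\gamma V(c)\,\nu(\mathcal I)=\sum_{i\in\mathcal I}b_i|B_i|=\int_0^\infty\sum_{i\in\mathcal I:\ u\in I_i}|B_i|\,du\le\Lambda_d\int_0^\infty|\{F>u\}|\,du\le e\Lambda_d\int\psi\,d\sigma.$$

This is (4), and Lemma 1 applies. ∎

In particular, however the bandwidths were selected, at most a fraction $C(G)/u^2$ of the points move by more than $u$ of their own bandwidths in the first step.

### 2.4 The Role of the Exponent $d+2$

In [6] the exponent $d+2$ comes from differentiating the density estimate. It is also the critical exponent for Theorem 1.

**Proposition 1** *Let $G$ be admissible and $q>p\ge0$. If $d+2$ is replaced by $d+p$ in (1), then $n^{-1}\sum_i(\|M(x_i)\|/h_i)^q$ is unbounded over data and bandwidths.*

**Proof** Place mass $1$ with bandwidth $1$ at the origin. Place mass $\varepsilon^{d+p}$ with bandwidth $\varepsilon$ at each point of $\varepsilon\mathbb Z^d\cap B(0,c)$. The total mass stays bounded as $\varepsilon\to0$.

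Admissibility gives $\sum_{z\in\mathbb Z^d}(1+\|z\|)G(z)<\infty$. At a lattice point with $\|x\|\ge c/2$, the denominator of (1) is thus $O(1)$, while the numerator has norm at least $\gamma c/2-O(\varepsilon)$. These points have total mass of order $\varepsilon^p$. The moment is therefore at least a constant times $\varepsilon^{p-q}$. ∎

Taking $p=2$ shows that no moment above the second is bounded. Taking $q=2$ shows that Theorem 1 fails for every exponent in $[d,d+2)$.

## 3 The Normal Kernel

### 3.1 Motivation

The proof of Theorem 1 uses only a flat piece of each kernel, which is wasteful in high dimensions. To use the whole normal kernel, we represent each data point by a Brownian path observed at a time determined by its bandwidth. Passing to path space is an idea familiar from Rota's theorem [11]. Here it turns the weight that a wider kernel gives to a narrower point into an inner product of two nonnegative functions, for all scales at once.

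### 3.2 The Sharp Constant

Let $\phi_t$ be the $N(0,tI)$ density, $Z\sim N(0,I)$, and $\mathbf e_1$ the first coordinate vector. Define

$$m=m_d(L)=P\big(\|\sqrt2L\,\mathbf e_1+Z\|\le\sqrt2L\big).$$

**Lemma 2** *For $G=\phi_1$ and every $L>0$, inequality (4) holds with $\kappa=4/m^2$.*

**Proof** Put $t_i=h_i^2$, so that $A_i=\sum_j\nu_j\phi_{t_j}(x_i-x_j)$. Let $Q$ be the $\sigma$-finite measure on paths $\omega(t)=y+W(t/2)$, where $y$ is distributed according to Lebesgue measure and $W$ is a standard Brownian motion. Each $\omega(t)$ is Lebesgue distributed, and the later increments are independent of it.

Define

$$p_i(\omega)=\phi_{t_i/2}\big(\omega(t_i)-x_i\big),\qquad Q_i=p_iQ,\qquad S_i=\sum_{j\le i}\nu_jp_j.$$

Each $Q_i$ is a probability measure, whose expectation we denote by $E_i$. Under $Q_i$,

$$\omega(t)\sim N\big(x_i,\tfrac t2I\big)\qquad\text{for all }t\ge t_i.\tag{5}$$

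For $j\le i$, this gives $E_ip_j=(\phi_{t_j/2}*\phi_{t_j/2})(x_i-x_j)=\phi_{t_j}(x_i-x_j)$. Therefore

$$E_iS_i\le A_i.\tag{6}$$

For a ball $\beta$, let $J_\beta$ be the indicator of the event $\omega(R_\beta^2/L^2)\in\beta$. Since $\int J_\beta\,dQ=|\beta|$, the function

$$F(\omega)=\int\psi(\beta)J_\beta(\omega)\frac{d\sigma}{|\beta|}$$

satisfies $\int F\,dQ=\int\psi\,d\sigma$.

If $\beta\in\mathcal B_i$, then (5) applies at time $R_\beta^2/L^2$. The probability that a spherical normal vector falls in a given ball decreases as its mean moves away from the center [3]. Moving $x_i$ to the boundary of $\beta$ and rescaling, we get $E_iJ_\beta\ge m$.

Now let $H_i$ be the event $S_i\le2F/m$, and suppose that $T_L\psi(i)>1$. The measure $\psi\,d\sigma/|\beta|$ on $\mathcal B_i$ then has finite mass greater than $A_i$. Let $X$ be the average of $J_\beta$ with respect to this measure. We have

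$$0\le X\le1,\qquad E_iX\ge m,\qquad F\ge A_iX.$$

Outside $H_i$, therefore, $X\le mS_i/(2A_i)$. By (6), $m\le E_iX\le Q_i(H_i)+m/2$, so $Q_i(H_i)\ge m/2$.

Finally, fix a path and consider the largest index $i$ for which $H_i$ occurs, if there is one. The definition of $H_i$ for that index shows that

$$\sum_j\nu_jp_j\mathbf 1_{H_j}\le\frac{2F}m.$$

Integration with respect to $Q$ gives $\frac m2\,\nu\{T_L\psi>1\}\le\frac2m\int\psi\,d\sigma$. ∎

**Theorem 2** *For every $d\ge1$ and $L>0$,*

$$\sqrt{C(\phi_1)}\le L+\frac{4\sqrt{d+2}}{m_d(L)}.\tag{7}$$

*As $d\to\infty$,*

$$C(\phi_1)=(1+o(1))\,\frac{d^2}{8\log d}.\tag{8}$$

*The lower bound in (8) requires only two distinct bandwidths.*

**Proof** Since $\tau^2=d+2$, Lemmas 1 and 2 give (7).

Fix $0<\varepsilon<1$ and take

$$L^2=\frac{d^2}{8(1-\varepsilon)\log d},\qquad\rho=\sqrt2L,\qquad u=\frac d{2\rho}=\sqrt{(1-\varepsilon)\log d}.$$

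The event defining $m$ is $2\rho Z_1+Z_1^2+Y\le0$, where $Y\sim\chi^2_{d-1}$ is independent of $Z_1$. For large $d$ we have $(u+2)^2\le2\rho$ and $P(Y\le d)\ge1/3$. The event then occurs whenever $Y\le d$ and $-u-2\le Z_1\le-u-1$. Hence

$$m\ge\frac{e^{-(u+2)^2/2}}{3\sqrt{2\pi}}=d^{-(1-\varepsilon)/2-o(1)}.$$

The second term of (7) is at most $d^{1-\varepsilon/2+o(1)}=o(L)$. Letting $\varepsilon\to0$ proves the upper bound in (8). The lower bound is proved in the Appendix. ∎

The example in the Appendix explains the constant. Unit kernels centered on a sphere of radius $r$ put their mass near radius $r+d/(2r)$. Their weight on the sphere itself is thereby reduced by about $e^{-d^2/(8r^2)}$. A wide kernel at the center reaches the sphere when $h^2=r^2/d$, and is penalized by the factor $h^{-2}$. The two effects balance at $r^2\sim d^2/(8\log d)$.

## 4 The Epanechnikov Kernel and Sphere Packing

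Let $G_E$ be the uniform density on $B(0,1)$. Let $\Delta_d$ be the supremum of the upper densities of packings of $\mathbb R^d$ by equal balls, and put $D_d=2^d\Delta_d$. We use Klartag's theorem [9] that $D_d\ge c_0d^2$ for all $d\ge2$, where $c_0>0$ is an absolute constant.

**Theorem 3** *For $d\ge2$,*

$$\frac d{4(d+2)}\,\Lambda_d\le C(G_E)\le\big(d+2\sqrt{e\Lambda_d}\big)^2,\tag{9}$$

$$D_d\le\Lambda_d\le e^3\big(1+(d+1)\log d\big)D_d.\tag{10}$$

*Consequently, $C(G_E)$ is within absolute constant factors of $\Lambda_d$, and for an absolute constant $c_1$,*

$$\tfrac18\,2^d\Delta_d\le C(G_E)\le c_1\,d\log d\cdot2^d\Delta_d.$$

**Proof** The upper bound in (9) is Theorem 1 with $c=\tau=\gamma V(c)=1$.

*Lower bound in (9).* Take a finite Besicovitch family with union $U$ and mean overlap $\Lambda$. By the Vitali covering theorem, the open unit ball minus the origin contains finitely many disjoint homothetic copies of $U$, of diameter less than $\varepsilon$, which fill it up to volume $\varepsilon$. The balls $B_i=B(x_i,h_i)$ of all these copies form a Besicovitch family.

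Give $x_i$ mass $h_i^{d+2}$ and bandwidth $h_i$, and add mass $1$ with bandwidth $1$ at the origin. Only two kernels reach $x_i$: its own and that of the origin. Their weights are equal, so $M(x_i)=-x_i/2$. The total mass is $1+O(\varepsilon^2)$, and as $\varepsilon\to0$,

$$\sum_ih_i^{d+2}\frac{\|M(x_i)\|^2}{h_i^2}=\frac1{4V(1)}\sum_i|B_i|\,\|x_i\|^2\longrightarrow\frac\Lambda{4V(1)}\int_{B(0,1)}\|x\|^2dx=\frac{\Lambda d}{4(d+2)}.$$

*Lower bound in (10).* Take a nearly optimal packing by balls of radius slightly greater than $1/2$. The unit balls about the centers in a suitable large cube form a Besicovitch family. Its mean overlap can be made at least $D_d-\varepsilon$ for any $\varepsilon>0$.

*Upper bound in (10), equal radii.* Consider a Besicovitch family of $N$ unit balls, with centers $x_i$ and union $U$. We apply Matérn thinning [10] to its translates. Take a Poisson process of intensity $1/|U|$. For each of its points $z$, retain $z+x_i$ if it lies in none of the sets $z'+U$ belonging to the other points $z'$ of the process.

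Each candidate is retained with probability $e^{-1}$, and retained points are more than $1$ apart. The balls of radius $1/2$ about them form a stationary packing of mean density $2^{-d}NV(1)/(e|U|)$. This cannot exceed $\Delta_d$, so

$$NV(1)\le eD_d|U|.\tag{11}$$

*Upper bound in (10), general radii.* We group the radii in the manner of Stein and Strömberg [13]. Put $q=1+1/d$, and let class $k$ consist of the balls with radius in $[q^k,q^{k+1})$. Shrink these balls to radius $q^{k-1}$ and call their union $U_k$. By (11), the sum of the original volumes in class $k$ is at most

$$q^{2d}\,eD_d|U_k|\le e^3D_d|U_k|.$$

If $k-l\ge(d+1)\log d$, then $q^{k-l}\ge d$. Centers from classes $k$ and $l$ are then at distance greater than

$$q^k=q^{k-1}+q^{k-1}/d\ge q^{k-1}+q^{l-1},$$

so $U_k\cap U_l=\emptyset$. Thus no point lies in more than $1+(d+1)\log d$ of the sets $U_k$. All of them are contained in the union of the original family, and summing over $k$ proves (10).

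The last assertions follow from (9), (10) and $d^2\le D_d/c_0\le\Lambda_d/c_0$. ∎

## 5 Discussion

Variable bandwidths reverse the ranking of the two kernels. With a fixed bandwidth, an Epanechnikov step never exceeds one bandwidth, while normal steps can be of order $\sqrt d$. With arbitrary bandwidths, the Epanechnikov constant exceeds the normal one by a factor of order at least $\log d$. It grows polynomially in $d$ if and only if $2^d\Delta_d$ does. The known upper and lower bounds on that quantity are still exponentially far apart [4].

The upper bounds apply to every rule for selecting scalar bandwidths, including the square root law [1] used in [6]. The lower bounds use bandwidths designed for the purpose. We do not claim that the particular plug-in bandwidths of [6] attain them.

The theorems concern one step from the data points. In the blurring procedure [5] the data themselves are moved, so the bound applies at every round. If each point keeps its bandwidth, the root mean square normalized displacement after $k$ rounds is at most $k\sqrt{C(G)}$.

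When the data are held fixed, the mean square bound can fail already for two steps. Use $G_E$, with mass $1$ and bandwidth $1$ at the origin. Give mass $(\frac1{4\varepsilon}-1)\varepsilon^{d+2}$ and bandwidth $\varepsilon$ to each $x\in10\varepsilon\mathbb Z^d$ with $\frac12\le\|x\|\le1$. The first step from such a point is $-4\varepsilon x$ and leaves all the narrow kernels. The second step lands at the origin. These points have total mass of order $\varepsilon$, so the mean square normalized displacement is of order $1/\varepsilon$. The sharp behavior of several steps remains open, as does the case of matrix bandwidths.

## APPENDIX

**Proof of the Lower Bound in Theorem 2**

Fix $\varepsilon>0$, let $d$ be large, and put

$$s=\frac d{8(1+\varepsilon)\log d},\qquad\ell=2\sqrt{d/s},\qquad N=\lfloor\sqrt s/\ell\rfloor,\qquad r_k=\sqrt{sd}+k\ell\quad(1\le k\le N).$$

Then $\ell\to\infty$, $N=d^{1/2+o(1)}$, and every $r_k/\sqrt s$ lies in $[\sqrt d,\sqrt d+1]$.

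Spread mass $1/N$, with bandwidth $1$, uniformly over each sphere $\|x\|=r_k$. Place mass $\eta=d^{-\varepsilon/2}$, with bandwidth $\sqrt s$, at the origin.

Let $\alpha_d=2\pi^{d/2}/\Gamma(d/2)$ be the area of the unit sphere. Fix $x$ on one of the spheres and put $b=\|x\|$. We compare the contributions to $\alpha_db^{d-1}A(x)$. All the estimates are uniform in $x$.

*The origin.* Its contribution is $\eta s^{-3/2}\chi_d(b/\sqrt s)$, where $\chi_d$ is the density of $\|Z\|$. By Stirling's formula, $\chi_d(\sqrt d+v)\to\pi^{-1/2}e^{-v^2}$ uniformly for $0\le v\le1$. The contribution is therefore

$$d^{-3/2-\varepsilon/2+o(1)}.\tag{A.1}$$

*The spheres.* Let $y$ be uniform on the sphere of radius $a$, and let $v$ be one minus the cosine of the angle between $x$ and $y$. Then $\|x-y\|^2=(a-b)^2+2abv$. The density of $v$ on $[0,2]$ is

$$\frac{\alpha_{d-1}}{\alpha_d}(2v)^{\frac{d-3}2}\Big(1-\frac v2\Big)^{\frac{d-3}2}\le\frac{\alpha_{d-1}}{\alpha_d}(2v)^{\frac{d-3}2}e^{-(d-3)v/4}.$$

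Extending the integral to $[0,\infty)$ and evaluating it gives

$$\alpha_db^{d-1}E\,\phi_1(x-y)\le\frac{e^{-(a-b)^2/2}}{\sqrt{2\pi}}\Big(\frac ba\Big)^{\frac{d-1}2}\Big(1+\frac{d-3}{4ab}\Big)^{-\frac{d-1}2}.\tag{A.2}$$

Now let $a$ be one of the radii $r_k$. Since $ab=(1+o(1))sd$, the last factor of (A.2) equals

$$\exp\Big(-(1+o(1))\frac d{8s}\Big)=d^{-1-\varepsilon+o(1)}.$$

Since $|a-b|$ is an integer multiple of $\ell$, the middle factor satisfies

$$\Big(\frac ba\Big)^{\frac{d-1}2}\le\exp\Big(\frac{d\,|a-b|}{2\sqrt{sd}}\Big)=e^{\ell|a-b|/4}\le e^{(a-b)^2/4}.$$

All the spheres together thus contribute at most

$$\frac{d^{-1-\varepsilon+o(1)}}N\sum_{k\in\mathbb Z}e^{-k^2\ell^2/4}=d^{-3/2-\varepsilon+o(1)}.\tag{A.3}$$

*Conclusion.* By (A.1) and (A.3), the origin carries a fraction $1-o(1)$ of the weight at $x$. The weighted mean $x+M(x)$ therefore has norm $o(r_N)$, and $\|M(x)\|^2=(1+o(1))sd$. The spheres have bandwidth $1$ and carry a fraction $1/(1+\eta)\to1$ of the mass. Hence

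$$\mathcal E\ge(1-o(1))\,\frac{d^2}{8(1+\varepsilon)\log d}.$$

To obtain finite data, keep $d$ fixed and approximate the uniform measures weakly by finitely supported measures on the same spheres. The numerator and denominator of (1) converge uniformly on compact sets. The denominator is bounded below there by the contribution of the origin, so $\mathcal E$ converges as well. Letting $\varepsilon\to0$ completes the proof. ∎
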